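# A Short Proof of Asymptotic Optimality for Two-Point Forecasts in Two-Stage Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage risk-averse distributionally robust optimization (DRO) models capacity decisions made under a partly known demand distribution. Lin, Long, Nguyen, and Qi (2024) showed that planning against a suitable two-point forecast is asymptotically optimal as the market grows, under both moment-based and Wasserstein ambiguity. Their proofs construct truncated linear decision rules and compare several auxiliary optimization problems. We derive both theorems from two elementary inequalities: the recourse cost is Lipschitz in demand, and the absolute risk of a loss is at most a constant times its root mean square. These inequalities keep the robust objective and the forecast objective uniformly close to the same deterministic function. The argument is self-contained and uses neither decision rules nor duality. It also weakens the structural assumption on the recourse problem and removes a hypothesis of the Wasserstein theorem that excludes Value-at-Risk.

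## 1. Introduction

A manufacturer typically buys components before it sees its orders and decides what to assemble afterward. If the demand distribution is only partly known, the manufacturer can evaluate each purchase by its worst-case risk over an ambiguity set of distributions. The resulting two-stage DRO problem is computationally hard in general (Bertsimas et al. 2010), so it is useful to know when a much smaller problem gives nearly the same cost.

Lin et al. (2024) address this question by dividing the work between two teams. A forecasting team reports one distribution, and an operations team plans as if that report were exact. Their main result, Theorem 1, concerns moment-based ambiguity sets in which budgets and mean demands grow linearly while standard deviations grow sublinearly. It states that a two-point report induces decisions whose robust cost, divided by the optimal robust cost, tends to one. Their Theorem 2 is the counterpart for Wasserstein balls.

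The original proofs are the only ones we know. They attach a truncated linear decision rule to the induced decision and bound its cost through intermediate optimization problems. The moment-based case takes four propositions and two lemmas, together with an interchangeability principle and an inequality of Gallego (1992). The Wasserstein case takes four more propositions and another lemma, together with the Gelbrich bound and semidefinite programming duality.

We instead compare the objective functions at all first-stage decisions at once. If demand is within root-mean-square distance $r$ of a fixed vector, replacing demand by that vector changes the cost of every decision by $O(r)$. This estimate applies equally to the forecast and to each member of the ambiguity set. The theorems follow because $r$ grows more slowly than the optimal profit.

The ingredients have a long history. Comparison with the mean-demand problem goes back to Madansky (1960) and Birge (1982), and we follow Lin et al. (2024) in using this problem and its homogeneity as the benchmark. Lipschitz dependence of linear programs on their right-hand sides is classical (Hoffman 1952, Mangasarian and Shiau 1987). The upper bound on risk by standardization comes from Yu et al. (2009) and Nguyen et al. (2021), and it also appears in Lin et al. (2024, Lemma 2).

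Deducing near-optimality from uniformly close objectives is the basic method of stability theory in stochastic programming (Römisch 2003). Pichler (2013) and Claus et al. (2017) establish stability for coherent or convex risk measures. For expected costs, Aigner et al. (2026, Section 3.2) bound the robust suboptimality of a nominal decision using the ambiguity radius and Lipschitz constants. Our proof applies the same method. Because the risk measures here need not be convex, we use only a bound around constant losses, whose lower half follows from closedness.

**Contributions.**

- We prove Theorems 1 and 2 of Lin et al. (2024) by one short argument, for their entire range of mechanisms, risk measures, and scaling exponents. None of the results cited above is assumed.
- We use weaker hypotheses. The demand constraint matrix may have several nonzero entries per column, and the Wasserstein theorem no longer requires risk to dominate expectation.
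- We obtain an error bound that is uniform in the mechanism parameters and holds for any forecast with comparable second moments. An example shows that its order cannot be improved in general.

Sections 2 and 3 recall the model and the bilevel problem. Section 4 proves the moment-based theorem, Section 5 proves the Wasserstein theorem, and Section 6 concludes. Appendix A proves the two elementary inequalities. Appendix B contains two supplementary observations.

**Notations.** Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal M_2$ for the distributions on $\mathbb R^{N_d}$ with finite second moments and $\delta_d$ for the unit mass at $d$. A *demand distribution* is a member of $\mathcal M_2$ concentrated on $\mathbb R_+^{N_d}$. Losses belong to the space $\mathcal L_0$ of real Borel functions on $\mathbb R^{N_d}$. Random quantities carry a tilde, and $\|\tilde Z\|_{\mathbb P}\triangleq(\mathbb E_{\mathbb P}[\tilde Z^2])^{1/2}$.

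## 2. Preliminaries

We use the model of Lin et al. (2024). The first-stage decision lies in $\mathcal X(b)=\{x\in\mathbb R_+^{N_x}:Gx\le b\}$, where $b\ge0$, and has unit costs $c\ge0$. Given $x\ge 0$ and a demand $d\in\mathbb R_+^{N_d}$, the recourse cost is

$$
g(x,d)\triangleq\min\{-p^\top y:\ y\in\mathbb R_+^{N_y},\ Ay\le x,\ Hy\le d\},\tag{1}
$$

where $p$, $A$, and $H$ have nonnegative entries. For a family of risk measures $\{\varrho_{\mathbb P}\}_{\mathbb P\in\mathcal M_2}$ on $\mathcal L_0$, the cost of $x$ under a demand distribution $\mathbb P$ is

$$
J_{\mathbb P}(x)\triangleq c^\top x+\varrho_{\mathbb P}\big(g(x,\tilde d)\big).
$$

The available information $\theta$ determines an ambiguity set $\mathcal A(\theta)$ of demand distributions. The robust objective and its optimal value are

$$
\mathrm{Obj}(x,b,\theta)\triangleq\sup_{\mathbb P\in\mathcal A(\theta)}J_{\mathbb P}(x),
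\qquad
\mathrm{OPT}(b,\theta)\triangleq\inf_{x\in\mathcal X(b)}\mathrm{Obj}(x,b,\theta).
$$

**Assumption 1 (Risk measures).** The following hold for all $\mathbb P,\mathbb P'\in\mathcal M_2$ and $\tilde Z,\tilde Z'\in\mathcal L_0$.

1. *Law invariance:* $\varrho_{\mathbb P}(\tilde Z)=\varrho_{\mathbb P'}(\tilde Z')$ if $\tilde Z$ under $\mathbb P$ has the same law as $\tilde Z'$ under $\mathbb P'$.
2. *Translation invariance:* $\varrho_{\mathbb P}(\tilde Z+t)=\varrho_{\mathbb P}(\tilde Z)+t$ for $t\in\mathbb R$.
3. *Positive homogeneity:* $\varrho_{\mathbb P}(\lambda\tilde Z)=\lambda\varrho_{\mathbb P}(\tilde Z)$ for $\lambda\ge0$. In particular, $\varrho_{\mathbb P}(0)=0$.
4. *Monotonicity:* $\varrho_{\mathbb P}(\tilde Z)\le\varrho_{\mathbb P}(\tilde Z')$ if $\tilde Z\le\tilde Z'$ holds $\mathbb P$-almost surely.
5. *Closedness:* each sublevel set of $\varrho_{\mathbb P}$ is closed under convergence in $\|\cdot\|_{\mathbb P}$.

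In addition, the standard risk coefficient

$$
\alpha\triangleq\sup\{\varrho_{\mathbb P}(\tilde Z):\ \mathbb P\in\mathcal M_2,\ \mathbb E_{\mathbb P}[\tilde Z]=0,\ \mathbb E_{\mathbb P}[\tilde Z^2]=1\}
$$

is a nonnegative real number.

This is Assumption 1 of Lin et al. (2024), who likewise treat $\alpha$ as a finite constant. It covers Conditional Value-at-Risk as well as the nonconvex Value-at-Risk.

## 3. Decentralization and the Bilevel Problem

Consider a sequence of instances $(b^{(k)},\theta^{(k)})$, $k=1,2,\ldots$, with $b^{(k)}=kb$. We abbreviate

$$
\mathrm{Obj}_k(x)\triangleq\mathrm{Obj}(x,b^{(k)},\theta^{(k)}),\qquad
\mathrm{OPT}_k\triangleq\mathrm{OPT}(b^{(k)},\theta^{(k)}).
$$

A *mechanism* $M$ turns $\theta^{(k)}$ into a demand distribution, which is passed to the operations team. The forecasting team chooses the mechanism by solving

$$
\max_M\ \lim_{k\to\infty}\frac{\mathrm{Obj}_k(x^{(k)})}{\mathrm{OPT}_k}
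\qquad\text{s.t.}\qquad
x^{(k)}\in\operatorname*{arg\,min}_{x\in\mathcal X(kb)}J_{M(\theta^{(k)})}(x)\quad\forall k.\tag{2}
$$

We call $x^{(k)}$ a *lower-level solution*. When $\mathrm{OPT}_k<0$, every feasible decision has a ratio of at most one. A mechanism is therefore optimal for (2) if $\mathrm{OPT}_k$ is eventually negative and the mechanism's ratio tends to one.

## 4. Optimality under Moment-Based Ambiguity

**Assumption 2 (Moment-based ambiguity set).** For $\theta=(\mu,\sigma)\in\mathbb R_+^{2N_d}$, the set $\mathcal A(\theta)$ consists of the demand distributions $\mathbb P$ with $\mathbb E_{\mathbb P}[\tilde d]=\mu$ and $\mathbb E_{\mathbb P}[(\tilde d_i-\mu_i)^2]\le\sigma_i^2$ for every $i$.

For a fixed exponent $s\in[1,2)$, the instances scale as

$$
b^{(k)}=kb,\qquad\theta^{(k)}=(k\mu,\,k^{s/2}\sigma).\tag{3}
$$

### 4.1. The Two-Point Mechanism

The mechanism of Lin et al. (2024) is $M_{\varsigma,\tau}(\theta^{(k)})\triangleq(1-\tau)\delta_{d_l}+\tau\delta_{d_h}$, where

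$$
d_l=k\mu-\sqrt{\frac{\tau}{1-\tau}}\,k^{s/2}\varsigma,
\qquad
d_h=k\mu+\sqrt{\frac{1-\tau}{\tau}}\,k^{s/2}\varsigma.\tag{4}
$$

Its parameters satisfy

$$
0\le\varsigma\le\sigma,\qquad 0\le\tau\le\frac{\gamma^2}{1+\gamma^2},
\qquad\text{where }\gamma\triangleq\min_{i:\,\varsigma_i>0}\frac{\mu_i}{\varsigma_i}.\tag{5}
$$

If $\varsigma=0$ or $\tau=0$, the output is defined to be $\delta_{k\mu}$. This case is called the expectation mechanism.

**Assumption 3 (Model parameters).**

(i) The matrix $H$ has no zero column.

(ii) The mean-demand problem is profitable: $V\triangleq\inf_{x\in\mathcal X(b)}\{c^\top x+g(x,\mu)\}<0$.

Part (ii) is the original profitability condition, since $J_{\delta_\mu}(x)=c^\top x+g(x,\mu)$. Part (i) relaxes the original requirement of one nonzero entry per column.

**Theorem 1 (Optimal mechanism).** *Let Assumptions 1, 2, and 3 hold under the scaling (3). For every $(\varsigma,\tau)$ satisfying (5), the mechanism $M_{\varsigma,\tau}$ is optimal for (2), and every sequence of its lower-level solutions satisfies*

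$$
\lim_{k\to\infty}\frac{\mathrm{Obj}_k(x^{(k)})}{\mathrm{OPT}_k}=1.
$$

Lower-level solutions always exist for this mechanism; see Appendix B.1.

### 4.2. Proof of Theorem 1

We need one inequality for the recourse cost and one for the risk measure. Both are proved from the definitions in Appendix A.

**Lemma 1 (Recourse bound).** *Under Assumption 3(i), let $h$ be the smallest positive entry of $H$, and set $L\triangleq\sum_jp_j/h$. Then $g$ is finite, $g(x,0)=0$, and*

$$
|g(x,d)-g(x,d')|\le L\|d-d'\|\qquad\text{for all }x,d,d'\ge0.
$$

In particular, $V\ge-L\|\mu\|$, so $V$ is finite.

**Lemma 2 (Risk bound).** *Under Assumption 1, there is a constant $C$ such that*

$$
|\varrho_{\mathbb P}(\tilde Z)|\le C\|\tilde Z\|_{\mathbb P}
$$

*for all $\mathbb P\in\mathcal M_2$ and all $\tilde Z\in\mathcal L_0$ with $\|\tilde Z\|_{\mathbb P}<\infty$.*

The next result combines the lemmas for arbitrary ambiguity sets and mechanisms. For $R\ge0$, let $\mathcal B_k(R)$ be the set of demand distributions $\mathbb P$ with

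$$
\mathbb E_{\mathbb P}\big[\|\tilde d-k\mu\|^2\big]\le k^sR^2.
$$

**Proposition 1 (Concentrated forecasts).** *Let Assumptions 1 and 3 hold. Suppose that, for each $k$, the set $\mathcal A(\theta^{(k)})$ is a nonempty subset of $\mathcal B_k(R)$, that $M(\theta^{(k)})\in\mathcal B_k(R)$, and that $x^{(k)}$ is a lower-level solution under $M$. Then, with $e_k\triangleq CLRk^{s/2}$,*

$$
kV-e_k\ \le\ \mathrm{OPT}_k\ \le\ \mathrm{Obj}_k(x^{(k)})\ \le\ kV+3e_k.\tag{6}
$$

*Consequently, $\mathrm{Obj}_k(x^{(k)})/\mathrm{OPT}_k\to1$, and $M$ is optimal for (2).*

*Proof.* Set $F_k(x)\triangleq c^\top x+g(x,k\mu)$. Since $\mathcal X(kb)=k\mathcal X(b)$ and $g(kx,k\mu)=kg(x,\mu)$, the infimum of $F_k$ over $\mathcal X(kb)$ is $kV$. For every $x\ge0$ and $\mathbb P\in\mathcal B_k(R)$, translation invariance and the two lemmas give

$$
|J_{\mathbb P}(x)-F_k(x)|
=\big|\varrho_{\mathbb P}\big(g(x,\tilde d)-g(x,k\mu)\big)\big|
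\le CL\big(\mathbb E_{\mathbb P}[\|\tilde d-k\mu\|^2]\big)^{1/2}
\le e_k.
$$

Write $\mathbb Q=M(\theta^{(k)})$. Both $\mathrm{Obj}_k$ and $J_{\mathbb Q}$ are thus within $e_k$ of $F_k$ at every $x$. Hence $\mathrm{OPT}_k\ge kV-e_k$, and

$$
\mathrm{Obj}_k(x^{(k)})\le J_{\mathbb Q}(x^{(k)})+2e_k
=\min_{x\in\mathcal X(kb)}J_{\mathbb Q}(x)+2e_k\le kV+3e_k.
$$

The middle inequality in (6) holds because $x^{(k)}$ is feasible. As $s<2$, we have $e_k/k\to0$. Therefore $\mathrm{OPT}_k/k$ and $\mathrm{Obj}_k(x^{(k)})/k$ both tend to $V<0$, which gives the remaining claims. ∎

*Proof of Theorem 1.* We apply Proposition 1 with $R=\|\sigma\|$. The ambiguity set contains $\delta_{k\mu}$, and summing its variance constraints shows that it lies in $\mathcal B_k(R)$. This also covers the expectation mechanism.

For the other mechanisms, (5) gives $\sqrt{\tau/(1-\tau)}\,\varsigma\le\gamma\varsigma\le\mu$. Thus $d_h\ge d_l\ge(k-k^{s/2})\mu\ge0$. Moreover,

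$$
(1-\tau)\|d_l-k\mu\|^2+\tau\|d_h-k\mu\|^2=k^s\|\varsigma\|^2\le k^sR^2.
$$

Hence $M_{\varsigma,\tau}(\theta^{(k)})\in\mathcal B_k(R)$, as required. ∎

The bounds (6) also give a rate. Whenever $k|V|>3e_k$,

$$
0\le1-\frac{\mathrm{Obj}_k(x^{(k)})}{\mathrm{OPT}_k}\le\frac{4e_k}{k|V|-3e_k}=O(k^{s/2-1}).\tag{7}
$$

The original proof yields the same order, with a constant containing $\sqrt{(1-\tau)/\tau}$. The bound (7) does not involve $(\varsigma,\tau)$, so these parameters may be retuned at each $k$. Appendix B.2 shows that the order is attained.

## 5. Optimality under Wasserstein Ambiguity

The 2-Wasserstein distance $\mathbb W(\mathbb P,\mathbb P')$ is the infimum of $(\mathbb E_\pi[\|\tilde d-\tilde d'\|^2])^{1/2}$ over all couplings $\pi$ of $\mathbb P$ and $\mathbb P'$.

**Assumption 4 (Wasserstein ambiguity set).** For $\theta=(\hat{\mathbb P},\varepsilon)$, where $\hat{\mathbb P}$ is a nominal demand distribution and $\varepsilon\ge0$, the set $\mathcal A(\theta)$ consists of the demand distributions $\mathbb P$ with $\mathbb W(\mathbb P,\hat{\mathbb P})\le\varepsilon$.

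Let the $k$-th nominal distribution $\hat{\mathbb P}^{(k)}$ have mean $\hat\mu^{(k)}$ and covariance matrix $\hat\Sigma^{(k)}$, and write $\hat\mu$ and $\hat\Sigma$ for their values at $k=1$. For a fixed $s\in[1,2)$, the scaling is

$$
b^{(k)}=kb,\qquad\theta^{(k)}=(\hat{\mathbb P}^{(k)},k^{s/2}\varepsilon),\qquad
\hat\mu^{(k)}=k\hat\mu,\qquad\hat\Sigma^{(k)}\preceq k^s\hat\Sigma.\tag{8}
$$

### 5.1. The Two-Point Mechanism

Following Lin et al. (2024), set $\hat\sigma_i\triangleq(2\operatorname{Tr}\hat\Sigma+2\varepsilon^2)^{1/2}$ for every $i$. In this section, the mechanism (4)–(5), Assumption 3, and the sets $\mathcal B_k(R)$ are taken with $(\mu,\sigma)=(\hat\mu,\hat\sigma)$.

**Theorem 2 (Optimal mechanism, Wasserstein ambiguity).** *Let Assumptions 1, 3, and 4 hold under the scaling (8). For every $(\varsigma,\tau)$ satisfying (5), the mechanism $M_{\varsigma,\tau}$ is optimal for (2), and every sequence of its lower-level solutions satisfies*

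$$
\lim_{k\to\infty}\frac{\mathrm{Obj}_k(x^{(k)})}{\mathrm{OPT}_k}=1.
$$

The original theorem additionally assumes $\varrho_{\mathbb P}\ge\mathbb E_{\mathbb P}$. That condition fails for Value-at-Risk, defined as $\inf\{t:\mathbb P(\tilde Z\le t)\ge1-\beta\}$ with $\beta\in(0,1)$. Indeed, a loss equal to one with probability $\beta$ and zero otherwise has risk zero and mean $\beta$. Theorem 2 includes this risk measure.

### 5.2. Proof of Theorem 2

We apply Proposition 1 with $R=\|\hat\sigma\|$. The proof of Theorem 1 already shows that $M_{\varsigma,\tau}(\theta^{(k)})\in\mathcal B_k(R)$. The ambiguity set contains $\hat{\mathbb P}^{(k)}$, so it is nonempty. For any member $\mathbb P$, apply Minkowski's inequality under a coupling of $\mathbb P$ and $\hat{\mathbb P}^{(k)}$, and take the infimum over couplings:

$$
\big(\mathbb E_{\mathbb P}[\|\tilde d-k\hat\mu\|^2]\big)^{1/2}
\le\mathbb W(\mathbb P,\hat{\mathbb P}^{(k)})+\big(\operatorname{Tr}\hat\Sigma^{(k)}\big)^{1/2}
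\le k^{s/2}\Big(\varepsilon+(\operatorname{Tr}\hat\Sigma)^{1/2}\Big)
\le k^{s/2}R.
$$

The last step uses $u+v\le(2u^2+2v^2)^{1/2}$. Thus $\mathcal A(\theta^{(k)})\subseteq\mathcal B_k(R)$, as required. ∎

## 6. Conclusion

Both optimality theorems of Lin et al. (2024) follow from one uniform comparison with the mean-demand problem. Apart from nonnegative support, the only property of the forecast used in this comparison is its root-mean-square distance from the scaled mean. The same guarantee therefore holds for decisions induced by any member of the ambiguity set, including the nominal distribution in the Wasserstein model. Distinguishing among these forecasts requires a finer criterion than the limit in (2), such as the optimality gap on the scale $k^{s/2}$.

## Appendix A. Proofs of the Lemmas

*Proof of Lemma 1.* The vector $y=0$ is feasible in (1). Since $H$ has no zero column, every feasible $y$ satisfies $y_j\le\|d\|/h$ for all $j$. Thus the minimum is attained, and $g(x,0)=0$.

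Let $y$ be optimal for $(x,d)$. Put $t=\|d-d'\|/h$ and $y'_j=\max\{y_j-t,0\}$ for all $j$. Then $0\le y'\le y$, so $Ay'\le x$. Fix a row $i$ of $H$. If $(Hy')_i=0$, then $(Hy')_i\le d'_i$. Otherwise some $j$ has $H_{ij}\ge h$ and $y'_j>0$. This coordinate was lowered by exactly $t$, so

$$
(Hy')_i\le(Hy)_i-ht\le d_i-\|d-d'\|\le d'_i.
$$

Hence $y'$ is feasible for $(x,d')$, and

$$
g(x,d')\le-p^\top y'\le-p^\top y+t\sum_jp_j=g(x,d)+L\|d-d'\|.
$$

Exchanging $d$ and $d'$ gives the other inequality. ∎

*Proof of Lemma 2.* An almost surely constant loss has risk equal to that constant, so any $C\ge1$ works for it. Suppose then that $\tilde Z$ has mean $m$ and standard deviation $v>0$ under $\mathbb P$. Standardizing gives

$$
\varrho_{\mathbb P}(\tilde Z)=m+v\,\varrho_{\mathbb P}\big((\tilde Z-m)/v\big)\le m+\alpha v\le(1+\alpha)\|\tilde Z\|_{\mathbb P}.
$$

For the lower bound, we adapt the usual proof that a continuous linear functional is bounded. Let $\mathbb U$ be the uniform distribution on $(0,1)^{N_d}$. The set $\{\tilde Y:\varrho_{\mathbb U}(\tilde Y)\le-1\}$ is closed and does not contain $0$. Hence there is $\eta>0$, independent of $\mathbb P$ and $\tilde Z$, such that

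$$
\|\tilde Y\|_{\mathbb U}\le\eta\quad\Longrightarrow\quad\varrho_{\mathbb U}(\tilde Y)>-1.
$$

Choose $\tilde Y\in\mathcal L_0$ whose law under $\mathbb U$ equals the law of $\eta\tilde Z/\|\tilde Z\|_{\mathbb P}$ under $\mathbb P$. The quantile function of that law, applied to the first coordinate on the cube, provides such a $\tilde Y$. Then $\|\tilde Y\|_{\mathbb U}=\eta$, and law invariance and homogeneity give

$$
\varrho_{\mathbb P}(\tilde Z)=\frac{\|\tilde Z\|_{\mathbb P}}{\eta}\,\varrho_{\mathbb U}(\tilde Y)>-\frac{\|\tilde Z\|_{\mathbb P}}{\eta}.
$$

The lemma holds with $C=\max\{1+\alpha,1/\eta\}$. ∎

If $\varrho_{\mathbb P}\ge\mathbb E_{\mathbb P}$, the lower bound is immediate and one can take $C=1+\alpha$.

## Appendix B. Supplementary Results

### B.1. Existence of Lower-Level Solutions

Let $\mathbb Q=M_{\varsigma,\tau}(\theta^{(k)})$, with $d_l=d_h=k\mu$ for the expectation mechanism. We have, $\mathbb Q$-almost surely,

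$$
g(x,\tilde d)=g(x,d_h)+\big(g(x,d_l)-g(x,d_h)\big)\mathbf 1\{\tilde d=d_l\}.
$$

The coefficient of the indicator is nonnegative because $d_l\le d_h$. By monotonicity, $w\triangleq\varrho_{\mathbb Q}(\mathbf 1\{\tilde d=d_l\})$ lies in $[0,1]$. Translation invariance and homogeneity give

$$
J_{\mathbb Q}(x)=c^\top x+w\,g(x,d_l)+(1-w)\,g(x,d_h).
$$

The lower-level problem is therefore a linear program in $x$ and two recourse vectors. It is feasible at zero, and it is bounded below because $c^\top x\ge0$ and the recourse vectors are bounded. Hence it has an optimal solution. This is our only use of monotonicity.

### B.2. Tightness of the Convergence Rate

We use an instance of the newsvendor problem of Scarf (1958) and the Cauchy–Schwarz estimate of Gallego and Moon (1993). In the setting of Section 4, let all dimensions be one and let risk be expectation. Take $A=H=G=c=\mu=\sigma=1$, $p=5$, and $b=2$. Then $g(x,d)=-5\min\{x,d\}$ and $V=-4$. Write $t=k^{s/2}\le k$.

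The expectation mechanism orders $x^{(k)}=k$. The distribution with equal masses at $k-t$ and $k+t$ belongs to the ambiguity set, so

$$
\mathrm{Obj}_k(x^{(k)})\ge-4k+\tfrac52t.
$$

Now consider the feasible order $x=k+\tfrac34t$. Every $\mathbb P$ in the ambiguity set satisfies $\mathbb E_{\mathbb P}|x-\tilde d|\le(t^2+\tfrac9{16}t^2)^{1/2}=\tfrac54t$. It follows that

$$
\mathbb E_{\mathbb P}[\min\{x,\tilde d\}]=\tfrac12\big(x+k-\mathbb E_{\mathbb P}|x-\tilde d|\big)\ge k-\tfrac14t,
$$

and thus $\mathrm{OPT}_k\le-4k+2t<0$. Since $\delta_{k}$ lies in the ambiguity set, we also have $\mathrm{OPT}_k\ge-4k$. Therefore

$$
1-\frac{\mathrm{Obj}_k(x^{(k)})}{\mathrm{OPT}_k}
=\frac{\mathrm{Obj}_k(x^{(k)})-\mathrm{OPT}_k}{|\mathrm{OPT}_k|}
\ge\frac{t/2}{4k}=\frac18k^{s/2-1}.
$$

The exponent in (7) is thus the best possible over the instances and mechanisms covered by Theorem 1.
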